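# Convergence Rates for Partial Derivatives of a Function-Valued Process: A Short Proof and Three Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhou and Luo (2020) stated almost sure rates for local polynomial estimators of the mean, marginal covariance and marginal eigenfunctions of a function-valued process, and of their derivatives. We give a short, self-contained treatment. Given the design, each smoother has weights dominated by the indicator of a box, and integrating out a variable replaces its bandwidth by one. A single maximal inequality then gives all the stochastic bounds. We keep the original smoothness, moment and bandwidth assumptions, and make explicit three conditions left unstated there: independent sampling, bounded variation of the compactly supported kernel, and simple eigenvalues. The theorems on the mean and the error variance are proved with their printed rates. Those on the covariance and its eigenelements are false as printed for some admissible bandwidths. We prove corrected rates for all admissible bandwidths, recover the printed rates under three compatibility conditions, and show that none of the three can be dropped.

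## 1. Introduction

In many studies a subject contributes a whole curve at each of several times, and each curve is seen through finitely many noisy measurements. Such data extend the classical setting of functional data analysis [1] to a process $X(s,t)$. Chen, Delicado and Müller [2] represented this process through the eigenfunctions of a marginal covariance kernel. Liu and Müller [3] recovered derivatives of sparsely observed curves by differentiating eigenfunctions. Ma, Zhou and Luo [4] combined these ideas for arbitrary numbers of curves per subject and points per curve. Their four theorems culminate in rates for functional principal component analysis (FPCA).

The proofs in [4] follow Li and Hsing [5], the closest earlier work. One bounds the oscillations of weighted empirical distribution functions, converts these into bounds for kernel sums, and replaces the random Gram matrix by its limit. Each integrated version of an estimator needs a further bound. In [4] this takes seven lemmas, proved in a supplement, together with the spectral expansions of [6, 7]. For ordinary curves the theory has been refined in [8, 9]. Holzmann and Wilk [10] give a short transfer of uniform rates from a covariance estimator to its eigenfunctions. Under sparse random designs, applying it to the present smoother gives a two-dimensional rate, whereas a one-dimensional rate is wanted.

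We instead fix the design and integrate the exact weights of the smoother. The noise is then exactly centred, so only the size and support of the weights matter. This removes the oscillation bounds, the limit of the Gram matrix, the separate treatment of the boundary, and the separate bounds for integrated sums. A residual inequality replaces the spectral expansions.

The ingredients are classical. Arguing through local polynomial weights is standard in regression [11, 12], and is used for functional data with fixed designs in [13]. Truncation followed by Bernstein's inequality is as in [5]. Polynomial covering numbers for kernels of bounded variation appear in [14], and the residual inequality is the simplest case of Davis and Kahan [15]. That integration improves rates was observed in [7], and the use of the eigenequation to reach the supremum norm is in [5, 10]. Our contributions are the reduction to one integration rule (Proposition A.4) and the corrections to [4].

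Under the assumptions of Section 3, we prove Theorems 1 and 3 of [4] with their printed rates. Theorems 2 and 4 of [4] cannot be proved as printed, because they are false. We prove corrected versions without further restrictions on the bandwidths, and Corollary 1 recovers the printed rates under three conditions. Consistency of the scores is proved for their integral formula only.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the counterexamples. Proofs are in the Appendix.

## 2. Models and Estimation

### 2.1. Representations

After rescaling, $s,t\in[0,1]$. Fix an integer $d\ge0$, and let $\nu$ stand for either $0$ or $d$. Put
$$\mu(s,t)=EX(s,t),\qquad D(s,u,t)=E\{X(s,t)X(u,t)\},$$
$$G(s,u)=\int\{D(s,u,t)-\mu(s,t)\mu(u,t)\}\,dt .$$
We use one symbol for a kernel and its integral operator. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $G$. The scores are $\xi_{ij}(t)=\int(X_i-\mu)(s,t)\psi_j(s)\,ds$. Superscripts in parentheses denote derivatives. Under the assumptions below, $\psi_j^{(\nu)}=\lambda_j^{-1}G^{(\nu,0)}\psi_j$ is bounded whenever $\lambda_j>0$.

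### 2.2. Estimation

The observations are
$$Y_{iml}=X_i(S_{iml},T_{im})+\varepsilon_{iml},\qquad i\le n,\quad m\le M_i,\quad l\le L_{im}.$$
Here $X_1,X_2,\dots$ are independent copies of $X$. The errors form an infinite i.i.d. array with mean zero and variance $\sigma^2$. The counts $M_i$ and $L_{im}$ are nonrandom and may depend on $n$ in any way, with $L_{im}\ge2$ whenever $D$ is estimated.

The smoothers of [4] share one form. Each subject has *records* $\alpha$, with locations $x_\alpha\in[0,1]^k$, responses $R_\alpha$, and masses $\pi_\alpha$ that sum to one within the subject. Write
$$P_nf=\frac1n\sum_\alpha\pi_\alpha f_\alpha,\qquad \|f\|_n^2=P_nf^2 .$$
For a bandwidth vector $h=(h_{(1)},\dots,h_{(k)})$ with product $|h|$, and a point $x$, set
$$v_{\alpha r}=\frac{x_{\alpha r}-x_r}{h_{(r)}},\qquad W_\alpha=\frac1{|h|}\prod_{r=1}^kK(v_{\alpha r}),\qquad p_\alpha=p(v_\alpha),$$
where $p(v)=(1,v_1,\dots,v_1^{d+1},v_2,\dots,v_k)^\top$. Let $\hat\theta(x)$ minimize $P_n[W(R-\theta^\top p)^2]$, with components numbered from zero. The $\nu$th derivative in $s$ of the target $g(x)=E(R_\alpha\mid x_\alpha=x)$ is estimated by $\nu!\,h_{(1)}^{-\nu}\hat\theta_\nu(x)$.

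*Step 1.* Carry out the following fits. In the second, $l\ne l'$, and $h_3=h_4$ if $d=0$. The third always has $d=0$.

| Target $g$ | $x_\alpha$ | $R_\alpha$ | $1/\pi_\alpha$ | $h$ |
|---|---|---|---|---|
| $\mu$ | $(S_{iml},T_{im})$ | $Y_{iml}$ | $M_iL_{im}$ | $(h_1,h_2)$ |
| $D$ | $(S_{iml},S_{iml'},T_{im})$ | $Y_{iml}Y_{iml'}$ | $M_iL_{im}(L_{im}-1)$ | $(h_3,h_4,h_5)$ |
| $V(s,t)=D(s,s,t)+\sigma^2$ | $(S_{iml},T_{im})$ | $Y_{iml}^2$ | $M_iL_{im}$ | $(h_{v1},h_{v2})$ |

*Step 2.* Put
$$\hat G^{(\nu,0)}(s,u)=\int\{\hat D^{(\nu,0,0)}(s,u,t)-\hat\mu^{(\nu,0)}(s,t)\hat\mu(u,t)\}\,dt,$$
$$\hat\sigma^2=\iint\{\hat V(s,t)-\hat D(s,s,t)\}\,ds\,dt.$$
For $\hat\sigma^2$, the fit of $D$ uses $d=0$ and $h_4=h_3$.

*Step 3.* The eigenanalysis in [4] presupposes a symmetric kernel, so we use $\tilde G(s,u)=\{\hat G(s,u)+\hat G(u,s)\}/2$. This equals $\hat G$ when $d=0$. Let $\hat\lambda_j$ be its $j$th largest eigenvalue, and $\hat\psi_j$ a corresponding unit eigenfunction with $\langle\hat\psi_j,\psi_j\rangle\ge0$. Put
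$$\hat\psi_j^{(d)}=\hat\lambda_j^{-1}\hat G^{(d,0)}\hat\psi_j,\qquad \hat\xi_{ij}(t)=\int(X_i-\hat\mu)(s,t)\hat\psi_j(s)\,ds. \tag{1}$$
These are formulas (23) and (24) of [4].

## 3. Asymptotic Theory

Let $\rho=(\log n)/n$ and $h_*=\min(h_3,h_4)$. Write $\operatorname{av}$ for $n^{-1}\sum_iM_i^{-1}\sum_m$. The rates of [4], in factored form, are
$$\delta_{n1}^2(x,z)=\rho\operatorname{av}\Big[\Big(2+\frac1{L_{im}x}\Big)\Big(2+\frac1{M_iz}\Big)\Big],$$
$$\delta_{n2}^2(x,y,z)=\rho\operatorname{av}\Big[\Big(4+\frac1{L_{im}^2xy}\Big)\Big(2+\frac1{M_iz}\Big)\Big],$$
$$\gamma_{1d}=h_1^{d+2}+h_1h_2+h_2^2,\qquad \gamma_{2d}=h_3^{d+2}+h_4^2+h_5^2+h_3h_4+h_3h_5 .$$
All bandwidths tend to zero. The symbols $\lesssim$ and $\asymp$ mean comparison up to constants for large $n$, and $\|\cdot\|$ is the $L^2$ norm.

*Assumption 1.* The second-order partial derivatives of $\mu$, and $\mu^{(d+2,0)}$, exist and are continuous on $[0,1]^2$.

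*Assumption 2.* The second-order partial derivatives of $D$, and $D^{(d+2,0,0)}$, exist and are continuous on $[0,1]^3$.

*Assumption 3.* The processes, the errors and the design are mutually independent, as are the designs of different subjects. The $T_{im}$ are independent with density $f_T$. Given the times, the points $S_{iml}$ on any one curve are independent with density $f(\cdot\mid T_{im})$. Both densities are bounded away from zero and infinity.

*Assumption 4.* $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$.

*Assumption 5.* For some $\kappa>2$, $\sup|X|$ and $|\varepsilon|$ have finite moments of order $\kappa$, and $\rho^{1-1/\kappa}=o\{h_1h_2\,\delta_{n1}(h_1,h_2)\}$.

*Assumption 6.* For some $\kappa>2$, they have finite moments of order $2\kappa$, and $\rho^{1-1/\kappa}=o\{h_3h_4h_5\,\delta_{n2}(h_3,h_4,h_5)\}$.

*Assumption 7.* For some $\kappa>2$, they have finite moments of order $2\kappa$, and $\rho^{1-1/\kappa}=o\{h_{v1}h_{v2}\,\delta_{n1}(h_{v1},h_{v2})\}$.

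*Assumption 8.* For a fixed $J$, $\lambda_1>\cdots>\lambda_J>\lambda_{J+1}$.

Assumptions 1, 2 and 5–7, and the density bounds, are those of [4]. The full independence structure and the simplicity of the eigenvalues are tacit there. The kernel in [4] is called a symmetric density on $[0,1]$. We read this as condition (C2) of [5], which includes bounded variation. The smoothness of the design densities assumed in [4] is not needed.

### 3.1. Uniform Convergence Rates for the Mean

**Theorem 1.** *Under Assumptions 1 and 3–5, for $\nu\in\{0,d\}$,*
$$\sup|\hat\mu^{(\nu,0)}-\mu^{(\nu,0)}|=O_{a.s.}\big(h_1^{-\nu}\{\delta_{n1}(h_1,h_2)+\gamma_{1d}\}\big).$$

### 3.2. Convergence Rates for the Marginal Covariance and the Error Variance

**Theorem 2.** *Under Assumptions 1–6, for $\nu\in\{0,d\}$,*
$$\begin{aligned}\sup|\hat G^{(\nu,0)}-G^{(\nu,0)}|=O_{a.s.}\big(&h_3^{-\nu}\{\delta_{n2}(h_3,h_4,1)+\delta_{n1}(h_*,1)+\gamma_{2d}\}\\&+h_1^{-\nu}\{\delta_{n1}(h_1,1)+\delta_{n1}^2(h_1,h_2)+\gamma_{1d}\}\big).\end{aligned}$$

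**Theorem 3.** *Under Assumptions 2–4, 6 and 7, with $h_4=h_3$ as in Step 2,*
$$\hat\sigma^2-\sigma^2=O_{a.s.}\big(\delta_{n2}(h_3,1,1)+h_3^2+h_5^2+h_{v1}^2+h_{v2}^2\big).$$

### 3.3. Uniform Convergence Rates in FPCA

Put
$$r_n=\delta_{n1}(h_*,1)+\delta_{n1}(h_1,1)+\delta_{n1}(h_1,h_2)\delta_{n1}(1,h_2)+\gamma_{1d}+\gamma_{2d}.$$

**Theorem 4.** *Under Assumptions 1–6 and 8, for $j\le J$:*

1. $\|\hat\psi_j-\psi_j\|=O_{a.s.}(r_n)$.
2. $\hat\lambda_j-\lambda_j=O_{a.s.}\big(\rho^{1/2}+\delta_{n1}^2(h_*,1)+\delta_{n1}^2(h_1,1)+\delta_{n1}^2(1,h_2)+\gamma_{1d}+\gamma_{2d}\big)$.
3. $\sup|\hat\psi_j-\psi_j|=O_{a.s.}(r_n)$.
4. $\sup|\hat\psi_j^{(d)}-\psi_j^{(d)}|=O_{a.s.}\big(\min(h_1,h_3)^{-d}r_n\big)$.
5. *For each fixed $i$, the scores (1) satisfy $\sup_t|\hat\xi_{ij}(t)-\xi_{ij}(t)|\to0$ almost surely.*

**Corollary 1 (the printed rates).** *Suppose in addition that*

- *(a)* $\delta_{n1}(h_*,1)\lesssim\delta_{n2}(h_4,1,1)+\delta_{n1}(h_1,1)$,
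- *(b)* $\delta_{n1}(h_1,1)\lesssim h_2$,
- *(c)* $d=0$ *or* $h_3\lesssim h_1$.

*Then, with $a_n=\delta_{n1}(h_1,1)+\gamma_{1d}+\gamma_{2d}$, Theorems 2 and 4 give*
$$\sup|\hat G^{(\nu,0)}-G^{(\nu,0)}|=O_{a.s.}\big(h_3^{-\nu}\{\delta_{n2}(h_3,h_4,1)+a_n\}\big),$$
$$\sup|\hat\psi_j^{(\nu)}-\psi_j^{(\nu)}|=O_{a.s.}\big(h_3^{-\nu}\{\delta_{n2}(h_4,1,1)+a_n\}\big),$$
$$\hat\lambda_j-\lambda_j=O_{a.s.}\big(\rho^{1/2}+\delta_{n2}^2(h_4,1,1)+\delta_{n1}^2(h_1,1)+\gamma_{1d}+\gamma_{2d}\big).$$

*Remark 1.* These bounds imply every rate in Theorems 2 and 4 of [4]. Parts (1) and (3) of the printed Theorem 4 carry a further term $\delta_{n2}^2(h_3,h_4,1)$, which is not needed.

*Remark 2.* Condition (a) holds if $h_1\lesssim h_*$, or if $h_*\min L_{im}\gtrsim1$, or if the $L_{im}$ are bounded and $h_4\lesssim h_3$. All three conditions hold, for arbitrary $M_i$ and $L_{im}$, when $h_1\asymp h_2\asymp h_3\asymp h_4\gtrsim\rho^{1/3}$. They also hold for the sparse-design choice of [4]: bounded $L_{im}$, $h_1\asymp h_3\asymp\rho^{1/(3d+6)}$, and $h_2\asymp h_4\asymp h_5\asymp h_1^{d+1}$.

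## 4. Related Issues

### 4.1. Why the Printed Rates Need Correction

Conditions (a)–(c) correspond to three omissions in [4]. First, $\delta_{n2}$ leaves out the covariance between two products $Y_{iml}Y_{iml'}$ that share exactly one observation. The corresponding term is present in [5]. Second, display (C.18) of [4] loses the product of the two errors in $\hat\mu$. Third, the derivative of the mean carries the factor $h_1^{-d}$, not $h_3^{-d}$.

To see that each omission matters, take independent uniform design points, $M_i=1$, $L_{i1}=L$, standard normal errors, the Epanechnikov kernel, and
$$X_i(s,t)=\mu_0+\zeta_i+\sum_{q\ge1}\big(2^{-q}\zeta_{iq}\cos2\pi qs+3^{-q}\zeta'_{iq}\sin2\pi qs\big), \tag{2}$$
with independent standard normal coefficients. Then $G$ is smooth and positive definite with distinct eigenvalues, and $\lambda_1=1$, $\psi_1\equiv1$.

**Proposition 1.** *Each case below satisfies the assumptions of Theorem 4, both here and in [4], and violates only the indicated condition. With positive probability, the error exceeds a constant multiple of the lower bound for infinitely many $n$.*

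| Case | $d,\ \mu_0,\ L$ | Bandwidths | Error | Lower bound | Rate in [4] |
|---|---|---|---|---|---|
| (a) | $0,\ 0,\ \lceil n^{1/30}\rceil$ | $h_3=h_4=n^{-1/3}$, others $n^{-1/4}$ | $\Vert\hat\psi_1-\psi_1\Vert$ | $n^{-7/20}$ | $n^{-11/30}\sqrt{\log n}$ |
| (b) | $0,\ 0,\ 2$ | $h_2=n^{-2/3}$, others $n^{-1/4}$ | $\vert\hat\lambda_1-\lambda_1\vert$ | $n^{-1/3}$ | $n^{-1/2}\sqrt{\log n}$ |
| (c) | $1,\ 1,\ 2$ | $h_1=n^{-1/2}$, others $n^{-1/5}$ | $\Vert\hat\psi_1^{(1)}-\psi_1^{(1)}\Vert$ | $n^{1/4}$ | $n^{-1/20}\sqrt{\log n}$ |

*Cases (b) and (c) also contradict Theorem 2 of [4].*

### 4.2. Estimation of Scores

Formula (1) uses the whole curve $X_i(\cdot,t)$, so the error of a numerical approximation to it must be added separately. Theorem 4(5) cannot be extended to sparse data. In model (2) with $L=2$, the score $\xi_{i1}=\zeta_i$ is, given all the data, normal with variance at least $1/3$. No estimator of it is consistent.

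## Appendix

Appendices A–E prove Theorems 1–4 and Corollary 1. Appendix F proves Proposition 1 and is not used elsewhere. Besides the strong law and the Borel–Cantelli lemma, Appendices A–E use four textbook inequalities.

- **Chernoff.** A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $P(\Sigma\ge2y)\le e^{-y/3}$ if $E\Sigma\le y$, and $P(\Sigma\le y/2)\le e^{-y/8}$ if $E\Sigma\ge y$.
- **Bernstein.** A sum $\Sigma$ of independent centred variables bounded by $\tau$ satisfies $P(|\Sigma|>y)\le2\exp\{-y^2/(2\operatorname{Var}\Sigma+2\tau y/3)\}$.
- **Doob.** The supremum of the running averages of i.i.d. nonnegative variables in $L^\kappa$, $\kappa>1$, is in $L^\kappa$.
- **Weyl.** The decreasingly ordered positive eigenvalues of two compact self-adjoint operators, padded with zeros, differ by at most the norm of the difference of the operators.

## A. Technical Lemmas

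Consider any one of the three fits, with its exponent $\kappa$. Let $\gamma$ be $\gamma_{1d}$, $\gamma_{2d}$ or $h_{v1}^2+h_{v2}^2$, respectively. For $b\in(0,1]^k$ with product $|b|$, define
$$\beta(b)=\operatorname{av}\Big[\Big(2b_k^2+\frac{b_k}{M_i}\Big)\prod_{r<k}\Big(2b_r^2+\frac{b_r}{L_{im}}\Big)\Big],\qquad \delta(b)=\frac{\sqrt{\rho\beta(b)}}{|b|}.$$
For $k=2$ we have $\delta=\delta_{n1}$. For $k=3$, multiplying out gives $\delta\ge\delta_{n2}$ and
$$\delta(h_3,h_4,1)\asymp\delta_{n2}(h_3,h_4,1)+\delta_{n1}(h_*,1),\qquad \delta(y,1,1)=\delta(1,y,1)\asymp\delta_{n1}(y,1). \tag{A.1}$$
The relevant one of Assumptions 5–7 implies
$$\rho^{1-2/\kappa}\lesssim\beta(h)\lesssim|h|. \tag{A.2}$$
In particular, $n|h|\gtrsim n\beta(h)\gtrsim n^{2/\kappa}$ and $\delta(h)\to0$.

Let $N_i(B)\in[0,1]$ be the total mass of the records of subject $i$ located in $B$.

**Lemma A.1 (counts).** *Fix $\eta>0$. Almost surely, for large $n$, all boxes $B\subset[0,1]^k$ with sides $b_r\ge\eta h_{(r)}$ satisfy*
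$$\frac1n\sum_iN_i(B)\asymp|b|,\qquad \frac1n\sum_iN_i(B)^2\lesssim\beta(b).$$

*Proof.* We first check both relations in expectation. The first follows from the density bounds.

For the second, write $N_i(B)=M_i^{-1}\sum_m1\{T_{im}\in I\}F_{im}$. Here $I$ is the last side of $B$, and $F_{im}$ is the fraction of the points ($k=2$) or ordered pairs ($k=3$) of curve $m$ that fall in the other sides. Given the times,
$$E(F_{im}^2\mid T)\lesssim\prod_{r<k}(b_r^2+b_r/L_{im}).$$
For $k=2$ this is the binomial second moment. For $k=3$, two ordered pairs share zero, one or two indices in proportions $O(1)$, $O(L_{im}^{-1})$ and $O(L_{im}^{-2})$. Both pairs fall in the rectangle with probabilities $O(b_1^2b_2^2)$, $O(b_1b_2(b_1+b_2))$ and $O(b_1b_2)$, respectively. Summing gives the product.

Now expand $N_i(B)^2$ and use $2F_{im}F_{im'}\le F_{im}^2+F_{im'}^2$. Both times lie in $I$ with probability $O(b_k^2)$ if $m\ne m'$, and $O(b_k)$ if $m=m'$. This gives the second relation in expectation.

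By Chernoff's inequality and (A.2), the relations fail for a given box with sides at least $\eta h_{(r)}/2$ with probability $O(\exp(-cn^{2/\kappa}))$. Apply Borel–Cantelli to the $O(n^{2k})$ such boxes with corners in $n^{-1}\mathbb Z^k$. Since $nh_{(r)}\to\infty$, every box in the statement lies between two of these whose sides are within a factor two of its own. ∎

**From now on we fix a design for which Lemma A.1 holds for all rational $\eta$.** By independence and Fubini's theorem, it suffices to prove the theorems for such a design. The variables $Z_\alpha=R_\alpha-g(x_\alpha)$ are then centred, have bounded variances, and are independent across subjects.

Let $B(x)$ be the window $\prod_r[x_r-h_{(r)},x_r+h_{(r)}]\cap[0,1]^k$. Let $\theta(x)$ be the vector of Taylor coefficients of $g$ at $x$ for the monomials in $p$, so that $\theta_\nu=h_{(1)}^\nu\partial_s^\nu g/\nu!$.

**Lemma A.2 (weights).** *For large $n$ there are nonrandom weights $w_\alpha(x)$ such that, uniformly in $x$,*
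$$\hat\theta_\nu(x)=P_n[w(x)R],\qquad |w_\alpha(x)|\lesssim|h|^{-1}1\{x_\alpha\in B(x)\}, \tag{A.3}$$
$$\hat\theta_\nu(x)-\theta_\nu(x)=P_n[w(x)Z]+O(\gamma). \tag{A.4}$$
*Moreover, each axis can be partitioned into $O(n^6)$ classes such that $\|w(x)-w(x')\|_n\lesssim n^{-2}$ whenever $x_r$ and $x_r'$ share a class for every $r$.*

*Proof.* We first show that $\Gamma(x)=P_n[Wpp^\top]$ has a uniformly bounded inverse. The kernel is positive at some continuity point, so $K\ge c>0$ on $I\cup(-I)$ for a closed interval $I\subset(0,1)$. For every $x$, one of the cubes $\pm I\times\cdots\times\pm I$ is mapped into $[0,1]^k$ by $v\mapsto(x_r+h_{(r)}v_r)_r$.

For unit vectors $a$, the maximum of $|a^\top p|$ on this cube is bounded below by compactness, and the gradient of $a^\top p$ is bounded. Hence $|a^\top p|\gtrsim1$ on a subcube of fixed side $\eta$. Lemma A.1, applied to the image of that subcube, gives $a^\top\Gamma(x)a\gtrsim1$.

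Let $w_\alpha(x)$ be component $\nu$ of $\Gamma(x)^{-1}p_\alpha W_\alpha$. The normal equations give (A.3), and Lemma A.1 gives $P_n|w(x)|\lesssim P_nW\lesssim1$.

On $B(x)$ we have $g(x_\alpha)=\theta(x)^\top p_\alpha+O(\gamma)$. To see this, expand to order $d+1$ in $s$, then to first order in the other variables, and move their gradient back to $x$ using the mixed second derivatives. Least squares reproduces $\theta(x)^\top p$ exactly, so (A.4) follows.

Finally, the entries of $|h|Wp$ and $|h|Wpp^\top$ are products of functions $v^qK(v)$ with $q\le2d+2$. Let $\Lambda$ be the sum of the total variation functions of these factors. It is bounded and nondecreasing. Classify $x_r$ by the integer part of $n^6P_n\Lambda(v_r)$. When $x_r$ changes, all the $v_{\alpha r}$ move in the same direction, so within a class
$$P_n|\Lambda(v_r)-\Lambda(v_r')|=|P_n\Lambda(v_r)-P_n\Lambda(v_r')|\le n^{-6}.$$
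Since $|h|^{-1}\le n$, both $Wp$ and $Wpp^\top$ change by $O(n^{-5})$ in $L^1(P_n)$. Thus $\Gamma$ and $\Gamma^{-1}$ change by $O(n^{-5})$, and $P_n|w(x)-w(x')|\lesssim n^{-5}$. As $|w_\alpha|\lesssim n$, we obtain $\|w(x)-w(x')\|_n^2\lesssim n^{-4}$. ∎

**Lemma A.3 (noise).** *Let $H\le1$ and $\beta\gtrsim\rho^{1-2/\kappa}$ be positive sequences. Let $\mathcal W_n$ be a nonrandom set of weight vectors containing an $O(n^{-2})$-net for $\|\cdot\|_n$ of size $n^{O(1)}$. Suppose that each $w\in\mathcal W_n$ has a set $B$ such that, with uniform constants,*
$$|w_\alpha|\lesssim H^{-1}1\{x_\alpha\in B\},\qquad \frac1n\sum_iN_i(B)^2\lesssim\beta.$$
*Then $\sup_{w\in\mathcal W_n}|P_n[wZ]|=O_{a.s.}(\sqrt{\rho\beta}/H)$.*

*Proof.* After rescaling, $H=1$ and $|w_\alpha|\le1\{x_\alpha\in B\}$. By Markov's inequality and Borel–Cantelli, $\|Z\|_n\le n$ eventually. Passing to the net therefore costs $O(1/n)=O(\sqrt{\rho\beta})$.

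Let $\chi_i$ be the sum of $\pi_\alpha w_\alpha Z_\alpha$ over the records of subject $i$, so that $P_n[wZ]=n^{-1}\sum_i\chi_i$. The $\chi_i$ are independent and centred, and Minkowski's inequality gives $E\chi_i^2\lesssim N_i(B)^2$. Put $q=1$ for the mean and $q=2$ for the other fits. Using $2|YY'|\le Y^2+Y'^2$ for products, we have
$$|\chi_i|\le U_i:=C\Big(1+\sup|X_i|^q+\sup_M\frac1M\sum_{m\le M}\sup_L\frac1L\sum_{l\le L}|\varepsilon_{iml}|^q\Big).$$
The $U_i$ are i.i.d. and depend on neither $n$ nor $w$. Two applications of Doob's inequality give $EU_i^\kappa<\infty$.

Let $\tau=\rho^{-1/\kappa}$, so that $\tau^{1-\kappa}=\tau\rho\lesssim\sqrt{\rho\beta}$. Replace $\chi_i$ by the centred version $\chi_i'$ of $\chi_i1\{U_i\le\tau\}$. For all $w$ at once, this changes $n^{-1}\sum_i\chi_i$ by at most
$$\tau^{1-\kappa}\,\frac1n\sum_i(U_i^\kappa+EU_i^\kappa)=O_{a.s.}(\sqrt{\rho\beta}),$$
by the strong law. Since $|\chi_i'|\le2\tau$ and $\tau\sqrt{\rho\beta}\lesssim\beta$, Bernstein's inequality gives
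$$P\Big(\Big|\sum_i\chi_i'\Big|>An\sqrt{\rho\beta}\Big)\le2\exp\Big\{-\frac{A^2n^2\rho\beta}{C(1+A)n\beta}\Big\}=2n^{-A^2/\{C(1+A)\}}.$$
For large $A$ this is summable over the net and over $n$. ∎

**Proposition A.4 (integration rule).** *Split the coordinates into two groups, $x=(y,z)$, either of which may be empty. Let $\bar h$ be $h$ with the bandwidths of $z$ replaced by $1$. Let $\varphi_\omega(z)$, $\omega\in[0,1]$, be fixed, uniformly bounded, measurable functions that are Lipschitz in $\omega$ uniformly in $z$. Then*
$$\sup_{y,\omega}\Big|\int(\hat\theta_\nu-\theta_\nu)(y,z)\,\varphi_\omega(z)\,dz\Big|=O_{a.s.}\big(\delta(\bar h)+\gamma\big).$$

*Proof.* By (A.4), the integral is $P_n[\bar wZ]+O(\gamma)$, where $\bar w_\alpha=\int w_\alpha(y,z)\varphi_\omega(z)\,dz$. Integrating (A.3) gives
$$|\bar w_\alpha|\lesssim|\bar h|^{-1}1\{x_\alpha\in B\},$$
where $B$ is the window around $y$ times the full range of $z$. Its sides are comparable to $\bar h$, so Lemma A.1 gives $n^{-1}\sum_iN_i(B)^2\lesssim\beta(\bar h)$.

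For a net, take one $y$ from each product of classes in Lemma A.2, and take $\omega$ on a grid of mesh $n^{-3}$. Minkowski's inequality and $|w_\alpha|\lesssim n$ show that the error is $O(n^{-2})$. Apply Lemma A.3 with $H=|\bar h|$ and $\beta=\beta(\bar h)\ge\beta(h)$. ∎

## B. Proof of Theorem 1

Apply Proposition A.4 to the fit of $\mu$ with no variable integrated, and multiply by $\nu!\,h_1^{-\nu}$. ∎

## C. Proof of Theorem 2

Let $e_\nu$, $e_\nu^*$ and $\Delta_\nu$ be the errors of $\hat\mu^{(\nu,0)}$, $\hat D^{(\nu,0,0)}$ and $\hat G^{(\nu,0)}$. Then
$$\begin{aligned}\Delta_\nu(s,u)={}&\int e_\nu^*(s,u,t)\,dt-\int\{e_\nu(s,t)\mu(u,t)+\mu^{(\nu,0)}(s,t)e_0(u,t)\}\,dt\\&-\int e_\nu(s,t)e_0(u,t)\,dt.\end{aligned}\tag{C.1}$$
Apply Proposition A.4 with $z=t$, and with $\varphi_\omega(t)$ equal to $1$, $\mu(\omega,t)$ or $\mu^{(\nu,0)}(\omega,t)$. Uniformly in $(s,u)$, the first two terms are
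$$O_{a.s.}\big(h_3^{-\nu}\{\delta(h_3,h_4,1)+\gamma_{2d}\}\big)\quad\text{and}\quad O_{a.s.}\big(h_1^{-\nu}\{\delta_{n1}(h_1,1)+\gamma_{1d}\}\big).$$
By Theorem 1, the third is $O_{a.s.}(h_1^{-\nu}\{\delta_{n1}(h_1,h_2)+\gamma_{1d}\}^2)$. Now use (A.1). ∎

## D. Proof of Theorem 3

Proposition A.4, with both variables integrated, gives
$$\iint(\hat V-V)=O_{a.s.}(\rho^{1/2}+h_{v1}^2+h_{v2}^2).$$
By (A.4), $\iint(\hat D-D)(s,s,t)\,ds\,dt=P_n[\bar wZ]+O(h_3^2+h_5^2)$, where $\bar w_\alpha=\iint w_\alpha(s,s,t)\,ds\,dt$. By (A.3), $|\bar w_\alpha|\lesssim h_3^{-1}1\{x_\alpha\in B\}$ for the strip $B=\{|s-u|\le2h_3\}$.

The count for this strip follows as in Lemma A.1. Under the random design, two pairs on a curve that share at most one index both fall in $B$ with probability $O(h_3^2)$. For pairs sharing both indices, the probability is $O(h_3)$. Jensen's inequality over $m$ gives
$$\frac1n\sum_iEN_i(B)^2\lesssim\beta^\circ:=\operatorname{av}(h_3^2+h_3L_{im}^{-2}).$$
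Since $\beta^\circ\gtrsim\beta(h)$, Chernoff's inequality and Borel–Cantelli remove the expectation for almost every design. Lemma A.3, applied to the single vector $\bar w$, gives the rate $\sqrt{\rho\beta^\circ}/h_3\asymp\delta_{n2}(h_3,1,1)$. This rate also dominates $\rho^{1/2}$. ∎

## E. Proofs of Theorem 4 and Corollary 1

Drop the index $j$ and put $\Delta=\tilde G-G$. All bounds below hold almost surely.

Integrate (C.1) against $\psi(u)$. In the first term, Proposition A.4 now has $\bar h=(h_3,1,1)$. The second term keeps its bound. In the third, the proposition gives
$$\sup_t\Big|\int e_0(u,t)\psi(u)\,du\Big|=O\big(\delta_{n1}(1,h_2)+\gamma_{1d}\big).$$
For $\nu=0$, integration against $\psi(s)$ works in the same way, with $\bar h=(1,h_4,1)$. Hence
$$\sup|\Delta\psi|=O(r_n),\qquad \sup|\Delta_d\psi|=O\big(\min(h_1,h_3)^{-d}r_n\big). \tag{E.1}$$
Integration against $\psi(s)\psi(u)$ leaves no free variable in the first two terms. It also integrates both factors of the third. Therefore
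$$\langle\psi,\Delta\psi\rangle=O\big(\rho^{1/2}+\gamma_{1d}+\gamma_{2d}+\delta_{n1}^2(1,h_2)\big). \tag{E.2}$$

(1) Theorem 2 gives $\sup|\Delta|\to0$. By Weyl's inequality and Assumption 8, $\hat\lambda\to\lambda$, and the rest of the spectrum of $\tilde G$ eventually stays at distance at least some $c>0$ from $\lambda$. Expanding the identity $(\tilde G-\lambda)\psi=\Delta\psi$ in an eigenbasis of $\tilde G$ gives
$$c\,\|\psi-\langle\psi,\hat\psi\rangle\hat\psi\|\le\|\Delta\psi\|.$$
Since $\langle\psi,\hat\psi\rangle\ge0$, it follows that $\|\hat\psi-\psi\|\le\sqrt2\,\|\Delta\psi\|/c=O(r_n)$.

(2) The inner product of the same identity with $\hat\psi$ is
$$(\hat\lambda-\lambda)\langle\hat\psi,\psi\rangle=\langle\hat\psi,\Delta\psi\rangle=\langle\psi,\Delta\psi\rangle+O(r_n^2). \tag{E.3}$$
Here $\langle\hat\psi,\psi\rangle\to1$. The claim follows from (E.2) and $\delta_{n1}(h_1,h_2)\to0$. The first equality also gives $\hat\lambda-\lambda=O(r_n)$.

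(3) and (4) The eigenequations and (1) give
$$\hat\lambda(\hat\psi-\psi)=\Delta\psi+\tilde G(\hat\psi-\psi)-(\hat\lambda-\lambda)\psi, \tag{E.4}$$
$$\hat\lambda(\hat\psi^{(d)}-\psi^{(d)})=\Delta_d\psi+\hat G^{(d,0)}(\hat\psi-\psi)-(\hat\lambda-\lambda)\psi^{(d)}. \tag{E.5}$$
By Theorem 2, $\sup|\tilde G|=O(1)$ and $\sup|\hat G^{(d,0)}|=O(\min(h_1,h_3)^{-d})$. Both claims follow from (E.1), part (1) and the Cauchy–Schwarz inequality.

(5) By part (1) and Theorem 1,
$$\sup_t|\hat\xi_{ij}(t)-\xi_{ij}(t)|\le\sup|X_i-\mu|\,\|\hat\psi-\psi\|+\sup|\hat\mu-\mu|\to0.\qquad∎$$

*Proof of Corollary 1.* Condition (a) absorbs $\delta_{n1}(h_*,1)$, because $\delta_{n2}(h_4,1,1)\le\delta_{n2}(h_3,h_4,1)$. Condition (b) gives
$$\delta_{n1}(h_1,h_2)\delta_{n1}(1,h_2)\le\delta_{n1}^2(h_1,h_2)\le\delta_{n1}^2(h_1,1)/h_2\lesssim\delta_{n1}(h_1,1).$$
It also gives $h_2\gtrsim\rho^{1/2}$, so that $\delta_{n1}^2(1,h_2)\lesssim\rho/h_2\lesssim\rho^{1/2}$. Condition (c) gives $h_1^{-d}\lesssim h_3^{-d}$. ∎

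## F. Proof of Proposition 1

In each case $h_1h_2/L$ and $h_3h_4h_5/L^2$ are $\gtrsim n^{-59/60}$. All moments are finite, so Assumptions 5 and 6 hold for large $\kappa$. Substitution verifies the two unviolated conditions and the last column of the table.

Fix the design as in Appendix A. We use two facts.

First, if $\phi_1,\dots,\phi_N$ are orthonormal random variables, the Bessel and Cauchy–Schwarz inequalities give
$$EQ^2\ge N^{-1}\Big(\sum_q|E(Q\phi_q)|\Big)^2. \tag{F.1}$$

Second, a polynomial $Q$ of degree at most two in jointly Gaussian variables satisfies $EQ^4\le81(EQ^2)^2$ [16, Chapter 5]. For a function $Q(\cdot)$ with such values, Cauchy–Schwarz gives $E\|Q\|^4\le81(E\|Q\|^2)^2$. By the Paley–Zygmund inequality, $\|Q\|^2\ge\frac12E\|Q\|^2$ with probability at least $1/324$. Along a sequence, this event therefore occurs infinitely often with positive probability, which we abbreviate to "i.o."

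*Case (a).* Write
$$Q(s)=\iint e_0^*(s,u,t)\,du\,dt=\sum_i\sum_{l\ne l'}c_{ill'}Y_{i1l}Y_{i1l'}-\text{constant}.$$
The coefficients sum to one, because the fit reproduces constants. They vanish unless $(i,l)$ belongs to $I=\{(i,l):|S_{i1l}-s|\le h_3\}$. By Lemma A.1, $I$ has $O(nLh_3)$ elements. The variables $\zeta_i\varepsilon_{i1l}$ are orthonormal, and
$$\sum_{(i,l)\in I}E\{Q(s)\zeta_i\varepsilon_{i1l}\}=\sum_{(i,l)\in I}\sum_{l'\ne l}(c_{ill'}+c_{il'l})=1+O(h_3).$$
Indeed, the terms $c_{il'l}$ require both points to lie in the window. Such records have $P_n$-mass $O(h_3^2)$ and integrated weights $O(h_3^{-1})$.

By (F.1), $EQ(s)^2\gtrsim(nLh_3)^{-1}$ uniformly in $s$, so $\|Q\|\gtrsim n^{-7/20}$ i.o. Since $\mu=0$, (C.1) and Theorem 1 give $\Delta\psi_1=Q+O(n^{-1/2}\log n)$. Theorem 4(2) gives $\hat\lambda_1-\lambda_1=O(\rho^{1/2})$. Now (E.4) forces $\|\hat\psi_1-\psi_1\|\gtrsim n^{-7/20}$ i.o.

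*Case (b).* For each $t$, $Q(t)=\int\hat\mu(s,t)\,ds$ is a linear combination of $O(nh_2)$ observations, with coefficients summing to one. Taking the measurement errors as the $\phi_q$ in (F.1) gives $\|Q\|^2\gtrsim n^{-1/3}$ i.o. By (C.1) and Proposition A.4,
$$\langle\psi_1,\Delta\psi_1\rangle=O(\rho^{1/2})-\|Q\|^2.$$
Since $r_n^2=O(n^{-5/12}\log^2n)$, (E.3) gives the lower bound.

In the same way, $\int\hat\mu(\frac12,t)^2\,dt\gtrsim(nh_1h_2)^{-1}=n^{-1/12}$ i.o. The first term of (C.1) is $O(n^{-1/4}\sqrt{\log n})$, so $|\Delta_0(\frac12,\frac12)|\gtrsim n^{-1/12}$ i.o. Theorem 2 of [4] asserts $O(n^{-1/4}\sqrt{\log n})$.

*Case (c).* Write $Q(s)=\int\hat\mu^{(1,0)}(s,t)\,dt=\sum c_{il}Y_{i1l}$. The sum runs over the $O(nh_1)$ points within $h_1$ of $s$. The fit reproduces linear functions, so $\sum c_{il}(S_{i1l}-s)=1$, and hence $\sum|c_{il}|\ge h_1^{-1}$. By (F.1), $\|Q\|\gtrsim(nh_1^3)^{-1/2}=n^{1/4}$ i.o.

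The bounds in Appendix C give $\Delta_1(s,u)=-Q(s)+O(n^{1/5}\log n)$ uniformly. This contradicts Theorem 2 of [4], whose bound tends to zero here. Our Theorems 2 and 4 give
$$\sup|\hat G^{(1,0)}|=O(n^{1/4}\sqrt{\log n}),\qquad \|\hat\psi_1-\psi_1\|=O(n^{-1/4}\sqrt{\log n}).$$
The last two terms of (E.5) are therefore $O(\log n)$, and the lower bound follows. ∎
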